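# CORRELATED SAMPLING OF REAL NUMBERS COSTS A FACTOR OF THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a shared seed, parties holding different distributions on a countable alphabet can sample exactly and disagree with probability at most twice the total variation distance. Shared Gumbel sampling does so while attaining the best possible agreement under every one-label deletion. What survives when the labels are real numbers? We show that the optimal factor rises from two to exactly three. An explicit sampler for all discrete distributions on the line disagrees with probability at most $3d/(1+d)$ at distance $d$. No measurable sampler improves the constant, even on uniform distributions over finite sets. Deletion optimality becomes impossible: deleting one of $n$ equally likely labels changes the output with optimal worst-case probability asymptotic to $3/(2n)$. These constants begin a hierarchy indexed by the size of the alphabet. With countably many shared bits, the optimal factor on $\aleph_k$ labels is $k+2$ under the generalized continuum hypothesis. Without that hypothesis, a finite factor exists if and only if the alphabet is smaller than $\beth_\omega$.

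## 1 INTRODUCTION

Correlated samplers usually attach randomness to labels. MinHash gives each label a random priority, and shared Gumbel sampling gives each label an exponential clock. Parties who hold the same label look up the same random value, so similar inputs tend to produce equal outputs. On a countable alphabet, the disagreement at total variation distance $d$ is at most $2d/(1+d)$, and the factor two is optimal (Bavarian et al., 2020).

A recent paper studies these samplers through the deletion of one label (Anonymous, 2027). It shows that optimal agreement under all deletions forces the Gumbel coupling on finite alphabets with at least three labels, but allows other couplings on countably infinite ones. This suggests a third regime. Labels may be real numbers or infinite strings, while each input still has finite support. A sequence of random bits cannot supply an independent clock for every real number. Can another rule replace those clocks, and if not, how much agreement is lost?

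We determine the loss exactly. On the real line, the optimal cost of deleting a label from a uniform input is $3/2$ times its Gumbel value. The optimal total variation factor is three.

The construction attaches randomness to the gaps between labels. Each point borrows the name of a rational number in the gap to its left or its right, with one shared coin fixing the side. A deletion merges two gaps and renames one survivor with probability one half.

The lower bound shows that this half is unavoidable. A countable seed must treat some distinct labels almost identically, and deleting one of two such twins is expensive. To add two of these costs in one comparison, we arrange many twin blocks at widely separated sizes.

Both arguments iterate over larger alphabets, giving Table 1.

**Table 1:** Optimal constants with a countable seed. The first row is known. Here $\mathfrak c=|\mathbb R|$, and GCH is the generalized continuum hypothesis.

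| Size of the alphabet | Deletion factor $D$ | Total variation factor $C$ |
|---|---|---|
| $\aleph_0$ | $1$ | $2$ |
| from $\aleph_1$ to $\mathfrak c$ | $3/2$ | $3$ |
| $\mathfrak c^+$ | $2$ | $4$ |
| $\aleph_k$, under GCH | $1+k/2$ | $k+2$ |
| at least $\beth_\omega$ | $\infty$ | $\infty$ |

## 2 RELATED WORK

**Correlated sampling.** The factor two goes back to Broder (1997), Kleinberg & Tardos (2002) and Holenstein (2007). Bavarian et al. (2020) prove its optimality. Angel & Spinka (2019) attain it for every family dominated by one $\sigma$-finite measure, and Li & Anantharam (2019) study the corresponding ratio for general costs. The finitely supported distributions on $\mathbb R$ have no such dominating measure. We show that the factor two fails for them and find its replacement. Our step from sets to weights uses the standard device of sampling a point under the graph of the weights (Manasse et al., 2010; Angel & Spinka, 2019).

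**Deletion optimality.** The question and the deletion criterion come from Anonymous (2027), which treats finite and countable alphabets. Our proofs do not use its theorems.

**Naming by neighbors.** A compressed binary trie on $n$ keys has $n-1$ branch nodes, and deleting a key removes one of them (Morrison, 1968). Cole & Vishkin (1986) shorten an identifier by recording where it first differs from a neighbor's. Our gap names combine these ideas. The lower bound uses the chromatic number of shift graphs (Erdős & Hajnal, 1968), whose short proof we include. Su & Wein (2020) use a Ramsey argument for the related switching cost of memoryless task assignment.

**Cardinality in learning.** Ben-David et al. (2019) connect monotone compression to the cardinals $\aleph_k$ and obtain a learning problem on the line that is undecidable in ZFC. Our constant for the line is a theorem of ZFC. For larger alphabets we use a theorem of Chernikov & Shelah (2016), stated in Section 6.

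## 3 PROBLEM SETUP

Let $\Delta(A)$ be the probability distributions on $A$ with finite or countable support, and let $d(p,q)=\frac12\|p-q\|_1$. An *exact sampler* is a family of outputs $F(p)$ on one probability space such that

$$\mathbb P(F(p)=x)=p_x\qquad(p\in\Delta(A),\ x\in A).\tag{1}$$

We require a *countable seed*: all events $\{F(p)=x\}$ lie in one countably generated $\sigma$-field. An infinite sequence of fair bits is such a seed. The lower bounds assume no regularity in $p$.

Write $F(S)$ for the output at the uniform distribution on a finite set $S$, and $S-x$ for $S\setminus\{x\}$.

On $\mathbb R$, encode $p$ by listing its atoms and masses in order of decreasing mass, breaking ties by position. A sampler that is jointly measurable in this input and the seed automatically has a countable seed. Indeed, each set

$$\{(x_1<\dots<x_n,\ \omega):F(\{x_1,\dots,x_n\})(\omega)=x_j\}$$

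lies in a $\sigma$-field generated by countably many measurable rectangles, and there are countably many pairs $(n,j)$. The same reasoning applies to the $j$th atom of a general input. The lower bounds therefore cover every measurable sampler on the line, on any probability space.

Define the *total variation factor* and the *deletion factor* by

$$C(A)=\inf_F\sup_{p\ne q}\frac{\mathbb P(F(p)\ne F(q))}{d(p,q)},\qquad D(A)=\inf_F\sup_{\substack{2\le|S|<\infty\\x\in S}}|S|\;\mathbb P(F(S)\ne F(S-x)).\tag{2}$$

A sampler is *deletion-optimal* if deleting $x$ from $p$ and renormalizing always changes the output with probability exactly $p_x$. Such a sampler has deletion factor one.

Put $\exp_0(\lambda)=\lambda$ and $\exp_{j+1}(\lambda)=2^{\exp_j(\lambda)}$. Then $\beth_j=\exp_j(\aleph_0)$, $\mathfrak c=\beth_1$ and $\beth_\omega=\sup_j\beth_j$.

## 4 THE FACTOR THREE ON THE REAL LINE

**Theorem 1 (Sharp constants).** *If $\aleph_0<|A|\le\mathfrak c$, then $C(A)=3$ and $D(A)=3/2$. On $\mathbb R$, each constant is attained by a jointly measurable sampler. The first of these satisfies*

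$$\mathbb P(F(p)\ne F(q))\le\frac{3\,d(p,q)}{1+d(p,q)}\qquad(p,q\in\Delta(\mathbb R)).\tag{3}$$

*Both lower bounds hold even when inputs are restricted to uniform distributions on finite sets.*

**Corollary 2 (No deletion-optimal sampler).** *A deletion-optimal sampler with a countable seed exists if and only if the alphabet is finite or countable.*

The Gumbel race supplies existence, and an uncountable alphabet contains a subset of size $\aleph_1$. This section proves the upper bounds in Theorem 1, and Section 5 proves the lower bounds. We carry a parameter $k$ through both proofs. The real line is the case $k=1$.

### 4.1 From gaps to stable names

A *$k$-naming* of $A$ is a family of random injections $\nu_S:S\to\mathbb N$, one for each finite $S\subset A$, all determined by the same finitely many coins. For every $x\in S$ we require

$$\nu_{S-x}(S-x)\subseteq\nu_S(S),\qquad \mathbb E\,\#\{y\in S-x:\nu_{S-x}(y)\ne\nu_S(y)\}\le\frac k2.\tag{4}$$

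Thus a deletion introduces no new name and renames few survivors. A countable set has a $0$-naming. If $A$ has a $k$-naming, so does every set of cardinality at most $|A|$.

**Lemma 3 (Gap naming).** *If an infinite linearly ordered set $L$ has a $k$-naming, then its set of initial segments has a $(k+1)$-naming.*

*Proof.* Adjoin a symbol $*$. Fix a well-order $\prec$ of $L\cup\{*\}$ with $*$ first, unrelated to the given order of $L$. A finite set $S$ of initial segments is a chain $x_1\subsetneq\dots\subsetneq x_n$. Define

$$g_0=g_n=*,\qquad g_i=\min_\prec\,(x_{i+1}\setminus x_i)\quad(1\le i<n).\tag{5}$$

The gaps $x_{i+1}\setminus x_i$ are disjoint, so $G(S)=\{*,g_1,\dots,g_{n-1}\}$ has $n$ elements. Toss one fair coin, shared by all $S$. On heads put $\sigma_S(x_i)=g_{i-1}$, and on tails put $\sigma_S(x_i)=g_i$. Either choice is a bijection from $S$ onto $G(S)$.

Condition (4) is trivial for $n=1$, so let $n\ge2$ and delete $x_i$. In the list $(g_0,\dots,g_n)$, the distinct entries $g_{i-1}$ and $g_i$ are replaced by their minimum. Hence $G(S-x_i)$ is $G(S)$ with one element removed.

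If $g_{i-1}\prec g_i$, heads renames only $x_{i+1}$ and tails renames no survivor. If $g_i\prec g_{i-1}$, tails renames only $x_{i-1}$ and heads renames no survivor. The expected number renamed is $1/2$.

Let $\mu$ be a $k$-naming of $L\cup\{*\}$, and set $\nu_S=\mu_{G(S)}\circ\sigma_S$. The inclusion in (4) follows from the inclusion for $\mu$. A survivor changes its $\nu$-name only if its $\sigma$-name changes or its unchanged $\sigma$-name is renamed by $\mu$. Since $\sigma_S$ is injective, the expected total is at most $1/2+k/2$. □

A real number $x$ determines the initial segment $\{r\in\mathbb Q:r\le x\}$, so $\mathbb R$ has a $1$-naming. Concretely, enumerate the rationals and let $g_i$ be the first one in $(x_i,x_{i+1}]$.

### 4.2 From stable names to an exact sampler

We state the construction for unnormalized weights. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

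**Proposition 4 (Upper bound).** *Suppose $A$ has a $k$-naming. With a countable seed, one can define outputs $\Phi(w)$ for all nonzero summable $w:A\to[0,\infty)$ such that $\mathbb P(\Phi(w)=x)=w_x/\|w\|_1$ and*

$$\mathbb P(\Phi(v)\ne\Phi(w))\le\Bigl(1+\frac k2\Bigr)\frac{\|v-w\|_1}{\|v\vee w\|_1}.\tag{6}$$

*Consequently $C(A)\le k+2$ and $D(A)\le1+k/2$.*

*Proof.* For $u>0$, the level set $S_u(w)=\{x:w_x>u\}$ is finite. Say that $x\in S_u(w)$ *owns* the point $(\nu_{S_u(w)}(x),u)$ of $\mathbb N\times(0,\infty)$. Let $R(w)$ be the region of owned points. Each point of $R(w)$ has exactly one owner. Under the product of counting and Lebesgue measure, $x$ owns measure $w_x$.

Independently of the coins, draw a unit-intensity Poisson process on $\mathbb N\times(0,\infty)\times(0,\infty)$, reading the last coordinate as time. This process has a countable seed. Let $\Phi(w)$ be the owner of its first arrival in $R(w)$. Given the coins, this arrival exists almost surely and is uniform on $R(w)$. This proves exactness.

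Fix $v,w$ and a level $u$. Pass from $S_u(v)$ up to $S_u(v)\cup S_u(w)$ and then down to $S_u(w)$, one label at a time. By (4), the expected number of common labels that have the same name at both ends is at least

$$|S_u(v)\cap S_u(w)|-\frac k2\,|S_u(v)\,\triangle\,S_u(w)|.$$

Integrate over $u$. The set $W$ of points having the same owner in $R(v)$ and $R(w)$ has expected measure at least $\|v\wedge w\|_1-\frac k2\|v-w\|_1$.

The inclusion in (4) places both regions inside $R(v\vee w)$, which has measure $\|v\vee w\|_1$. If the first arrival there belongs to $W$, the two outputs agree. Since $\|v\vee w\|_1-\|v\wedge w\|_1=\|v-w\|_1$, this gives (6).

For $F(p)=\Phi(p)$, the right side of (6) is $(k+2)d/(1+d)$, where $d=d(p,q)$. For $F(p)=\Phi(p/\max_xp_x)$, uniform inputs become indicator vectors. The right side for $S$ and $S-x$ is then $(1+k/2)/|S|$. □

On $\mathbb R$, the construction sorts finite sets, finds first rationals and selects a first arrival from a countable list. These operations are Borel. If no unique first arrival exists, return the first listed atom. Both samplers are therefore jointly measurable, and (3) follows.

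## 5 TWIN BLOCKS AND UNAVOIDABLE DISAGREEMENT

**Theorem 5 (Lower bound).** *Let $k\ge1$ and $|A|>\beth_{k-1}$. Then $D(A)\ge1+k/2$ and $C(A)\ge k+2$, even for samplers defined only on uniform distributions over finite sets.*

Throughout the proof, fix such an alphabet and an exact sampler $F$ with a countable seed.

### 5.1 From a countable seed to expensive deletions

**Lemma 6 (Erdős–Hajnal).** *Color the increasing $k$-tuples of a linear order $I$ with at most $\lambda$ colors. If $|I|>\exp_{k-1}(\lambda)$, there are $\alpha_0<\dots<\alpha_k$ such that $(\alpha_0,\dots,\alpha_{k-1})$ and $(\alpha_1,\dots,\alpha_k)$ have the same color.*

*Proof.* Call a coloring *proper* if no such sequence exists. From a proper coloring $c$ of $j$-tuples, $j\ge2$, define

$$c'(\alpha_1,\dots,\alpha_{j-1})=\{c(\alpha_1,\dots,\alpha_{j-1},\beta):\beta>\alpha_{j-1}\}.$$

The color $c(\alpha_0,\dots,\alpha_{j-1})$ belongs to $c'(\alpha_0,\dots,\alpha_{j-2})$ but not to $c'(\alpha_1,\dots,\alpha_{j-1})$. Thus $c'$ is proper. After $k-1$ steps we obtain an injection of $I$ into a set of size at most $\exp_{k-1}(\lambda)$, a contradiction. □

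A *block of width $M$* is a set $B$ of $(k+1)M$ labels with two distinguished disjoint subsets $B^+,B^-$ of size $M$. For a finite set $U$ disjoint from $B$, put

$$T=U\cup B,\qquad Y^\pm=F(T\setminus B^\pm).$$

We seek blocks in which, whenever $Y^-$ lies in $B$, the output $Y^+$ is a different label of $B$. The exceptional event is

$$H_B(U)=\{Y^-\in B\}\setminus\{Y^+\in B,\ Y^+\ne Y^-\}.\tag{7}$$

**Lemma 7 (Twin blocks).** *For every finite $V\subset A$, $M\ge1$ and $\eta>0$, there is a block $B\subset A\setminus V$ of width $M$ with $\mathbb P(H_B(U))\le\eta$ for all $U\subseteq V$.*

*Proof.* Let $\mathcal A$ be a countable algebra generating the seed's $\sigma$-field. Every event can be approximated by members of $\mathcal A$, with distance measured by the probability of the symmetric difference.

Partition $A\setminus V$ into rows $X_\alpha=\{x_{\alpha,1},\dots,x_{\alpha,M}\}$, indexed by a linear order of size $|A|$. Consider $\alpha_1<\dots<\alpha_k$. For each $U\subseteq V$, $1\le j\le k$ and $1\le t\le M$, choose a member of $\mathcal A$ within $\eta/(2kM)$ of

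$$\{F(U\cup X_{\alpha_1}\cup\dots\cup X_{\alpha_k})=x_{\alpha_j,t}\}.$$

Color the tuple by this finite array of choices. There are countably many colors, so Lemma 6 gives $\alpha_0<\dots<\alpha_k$ whose first and last $k$ entries have the same color.

Take $B=X_{\alpha_0}\cup\dots\cup X_{\alpha_k}$, $B^-=X_{\alpha_0}$ and $B^+=X_{\alpha_k}$. For every $U,j,t$, the events

$$\{Y^-=x_{\alpha_j,t}\}\qquad\text{and}\qquad\{Y^+=x_{\alpha_{j-1},t}\}$$

are within $\eta/(kM)$ of each other. A union bound over $j$ and $t$ proves the claim. □

For any block and any finite $U$ disjoint from it, the following inequality holds seed by seed:

$$\mathbf 1\{F(T)=Y^+\in B\}+\mathbf 1\{F(T)=Y^-\in B\}\le\mathbf 1\{Y^+\in B\}+\mathbf 1_{H_B(U)}.$$

It is immediate if the second term on the left vanishes or $H_B(U)$ occurs. In the remaining case, $Y^+\in B$ and $Y^+\ne Y^-=F(T)$, so both sides equal one. Subtracting from $2\cdot\mathbf 1\{F(T)\in B\}$ and using exactness gives

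$$\sum_{\pm}\mathbb P\bigl(F(T)\in B,\ F(T\setminus B^\pm)\ne F(T)\bigr)\ge\frac{2(k+1)M}{|T|}-\frac{kM}{|T|-M}-\mathbb P(H_B(U)).\tag{8}$$

Apply Lemma 7 with $M=1$ and $U=V$ of size $n-k-1$, so that $|T|=n$. One of the two distinguished labels $x$ satisfies

$$n\,\mathbb P(F(T-x)\ne F(T))\ge k+1-\frac{kn}{2(n-1)}-\frac{n\eta}{2}.\tag{9}$$

Letting $\eta\to0$ and then $n\to\infty$ proves $D(A)\ge1+k/2$.

The obstruction already appears on three labels. For $k=1$ and $n=3$, some deletion changes the output with probability at least $5/12-\eta/2$. The Gumbel value is $1/3$.

### 5.2 From expensive deletions to expensive swaps

Deleting one label and inserting another moves a uniform distribution on $n$ labels by only $1/n$. We will show that such a swap can cost as much as two expensive deletions.

There are two difficulties. A block from Lemma 7 is controlled only in the presence of previously chosen labels, so later blocks may spoil it. Also, two deletions might change the output on the same seeds. Rapidly decreasing widths resolve the first difficulty, and averaging over many blocks resolves the second.

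Suppose that $\mathbb P(F(p)\ne F(q))\le C\,d(p,q)$ for all uniform inputs, with $C<\infty$.

**Choosing the blocks.** Fix $m\ge2$ and $0<\gamma<1$. Choose positive integers $M_m,M_{m-1},\dots,M_1,n$, in that order, such that

$$(k+1)\sum_{j>\ell}M_j\le\gamma M_\ell\quad(1\le\ell\le m),\qquad(k+1)\sum_{j=1}^mM_j\le\gamma n.\tag{10}$$

Fix a set $Z$ of $n$ labels. For $\ell=1,\dots,m$, obtain a block $B_\ell$ of width $M_\ell$ from Lemma 7, using

$$V_\ell=Z\cup B_1\cup\dots\cup B_{\ell-1},\qquad\eta=\gamma/n.$$

Every input below contains $Z$ and has at most $(1+\gamma)n$ labels.

Fix $\ell$ and any $U$ with $Z\subseteq U\subseteq Z\cup\bigcup_{j\ne\ell}B_j$. By (10), replacing $U$ with $U\cap V_\ell$ removes at most $\gamma M_\ell$ labels. Each of the two outputs in (7) therefore changes with probability at most $C\gamma M_\ell/n$. Hence

$$\mathbb P(H_{B_\ell}(U))\le(2C+1)\gamma M_\ell/n.$$

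With $T=U\cup B_\ell$, inequality (8) gives

$$\sum_\pm\mathbb P\bigl(F(T)\in B_\ell,\ F(T\setminus B_\ell^\pm)\ne F(T)\bigr)\ge\frac{\theta M_\ell}{n},\qquad\theta=\frac{2(k+1)}{1+\gamma}-k-(2C+1)\gamma.\tag{11}$$

This holds whichever labels of the other blocks are present.

**Finding many expensive deletions at one input.** Fix an ordering of each set $B_\ell^\pm$. Independently for each $\ell$, and independently of the seed, choose a uniform sign $s_\ell$ and a uniform index $t_\ell\in\{1,\dots,M_\ell\}$. Let $P_\ell$ consist of the first $t_\ell-1$ labels of $B_\ell^{s_\ell}$, and let $u_\ell$ be the next label. Define

$$S=Z\cup\bigcup_{\ell=1}^m(B_\ell\setminus P_\ell),\qquad K_\ell=\{F(S-u_\ell)\ne F(S)\},\qquad E_\ell=K_\ell\cap\{F(S)\in B_\ell\}.$$

Probabilities now include these auxiliary choices.

Condition on the choices for all blocks other than $B_\ell$, which fixes $U=S\setminus B_\ell$. Starting from $T=U\cup B_\ell$, delete the labels of $B_\ell^+$ or $B_\ell^-$ in order. On the corresponding event in (11), the output changes at some step. Just before its first change, it still equals $F(T)\in B_\ell$. Thus the conditional probabilities of $E_\ell$, summed over the $2M_\ell$ values of $(s_\ell,t_\ell)$, total at least $\theta M_\ell/n$. This gives the first bound below, and the assumption on $F$ gives the second:

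$$\mathbb P(E_\ell)\ge\frac{\theta}{2n},\qquad\mathbb P(K_\ell)\le\frac Cn.\tag{12}$$

**Adding two costs.** The events $E_\ell$ are pairwise disjoint, because the blocks are. For $\ell\ne j$, the outputs $F(S-u_\ell)$ and $F(S-u_j)$ differ on each of the disjoint events $E_\ell\setminus K_j$ and $E_j\setminus K_\ell$. The two inputs are at distance $1/(|S|-1)\le1/n$. Therefore

$$\frac Cn\ge\frac\theta n-\mathbb P(E_\ell\cap K_j)-\mathbb P(E_j\cap K_\ell).\tag{13}$$

For each $j$, disjointness and (12) give $\sum_{\ell\ne j}\mathbb P(E_\ell\cap K_j)\le C/n$. Averaging (13) over the $m(m-1)$ ordered pairs yields

$$C\ge\theta-\frac{2C}{m-1}.\tag{14}$$

Letting $\gamma\to0$ and $m\to\infty$ gives $C\ge k+2$. This proves Theorem 5. Together with Lemma 3 and Proposition 4, the case $k=1$ proves Theorem 1. □

Every pair compared under the assumed bound has distance at most $\gamma$. The constant therefore remains optimal among arbitrarily close inputs.

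### 5.3 A finite consequence

The proof involves boundedly many labels at a time, so it also limits finite seeds on finite alphabets.

**Corollary 8 (Finite seeds).** *For $k\ge1$ and $0<C<k+2$, there are constants $s,c$ with the following property. Suppose a sampler on $N$ labels has a seed with $R$ possible values. If it is exact and has total variation factor at most $C$ on uniform distributions over at most $s$ labels, then $N\le\exp_k(cR)$.*

*Proof.* Choose $m,\gamma$ violating (14), fix sizes satisfying (10), and put $s=\lceil(1+\gamma)n\rceil$. In Lemma 7, record each event exactly. The arrays have at most $s2^s$ entries, each with $2^R$ possible values. By Lemma 6, all the blocks exist once $\lfloor(N-s)/s\rfloor>\exp_k(s2^sR)$. Their existence would imply (14), so this inequality fails. Taking $c$ large in terms of $s$ gives the claim. □

In particular, any factor below three requires $\log_2\log_2N-O(1)$ shared bits, even for inputs of bounded support size.

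## 6 THE CARDINALITY BOUNDARY

Theorem 5 raises the lower bound by one each time the alphabet passes a beth number. Lemma 3 raises the upper bound by one each time we pass from a linear order to its initial segments. It remains to compare these two operations. Write $\mathfrak c^{+j}$ for the $j$th successor of $\mathfrak c$.

**Theorem 9 (The hierarchy).** *Let $k\ge1$.*

1. *If $\beth_{k-1}<|A|\le\mathfrak c^{+(k-1)}$, then $C(A)=k+2$ and $D(A)=1+k/2$.*
2. *If $\beth_{k-1}<|A|\le\beth_k$, then $k+2\le C(A)\le8k-5$.*
3. *Each of $C(A)$ and $D(A)$ is finite if and only if $|A|<\beth_\omega$.*

Part 1 gives $C(\mathfrak c^+)=4$ in ZFC, and $C(\aleph_k)=k+2$ under GCH. It also shows that $C(\aleph_2)$ equals four if the continuum hypothesis holds and three if it fails.

Parts 2 and 3 use one external result. For an infinite cardinal $\kappa$, let $\operatorname{ded}\kappa$ be the supremum of the numbers of initial segments of linear orders of size at most $\kappa$. Chernikov & Shelah (2016) prove in ZFC that

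$$2^\kappa\le\operatorname{ded}(\operatorname{ded}(\operatorname{ded}(\operatorname{ded}\kappa))).\tag{15}$$

*Proof of Theorem 9.* Theorem 5 supplies all the lower bounds. By Proposition 4, it suffices to construct namings.

For an infinite cardinal $\tau$, order $\{0,1\}^\tau$ lexicographically, and let $L_\tau$ consist of the eventually zero sequences. If $x<y$, replacing the entries of $y$ after their first difference by zeros gives $z\in L_\tau$ with $x<z\le y$. Thus $L_\tau$ has at least $2^\tau$ initial segments, while

$$|L_\tau|\le\sum_{\alpha<\tau}2^{|\alpha|}.\tag{16}$$

Suppose an infinite cardinal $\kappa$ has a $j$-naming. Let $\tau\le\kappa$ be least with $2^\tau>\kappa$. Then (16) gives $|L_\tau|\le\kappa$, so Lemma 3 gives a $(j+1)$-naming of $\kappa^+$. Starting from the $1$-naming of $\mathfrak c$ proves part 1.

Next we show that $\lambda=\operatorname{ded}\kappa$ has a $(j+2)$-naming. By Lemma 3, every cardinal below $\lambda$ has a $(j+1)$-naming. Since the supremum defining $\lambda$ need not be attained, we distinguish two cases.

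If the cofinality of $\lambda$ is at most $\kappa$, concatenate at most $\kappa$ orders of size at most $\kappa$ whose numbers of initial segments have supremum $\lambda$. The result has size at most $\kappa$ and at least $\lambda$ initial segments. One application of Lemma 3 suffices.

Otherwise, let $\tau\le\kappa$ be least with $2^\tau\ge\lambda$. The sum in (16) has at most $\kappa$ terms, each below $\lambda$, so $|L_\tau|<\lambda$. Hence $L_\tau$ has a $(j+1)$-naming, and $\lambda$ has a $(j+2)$-naming.

By (15), $2^\kappa$ therefore has a $(j+8)$-naming. Induction gives an $(8k-7)$-naming of $\beth_k$, which proves parts 2 and 3. □

## 7 LIMITATIONS

The constant in (3) is sharp at small distances, but we do not determine the optimal disagreement at each fixed distance. The bound says nothing once $d\ge1/2$, and the construction covers only discrete distributions.

The deletion constant $3/2$ is exact for uniform inputs. By (6), it is also exact for arbitrary weights when deletion sets one weight to zero without renormalizing. For nonuniform inputs that must be renormalized, our bounds leave the interval $[3/2,3]$.

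Without assumptions on cardinal arithmetic, the factors between $\mathfrak c^+$ and $\beth_\omega$ are in general determined only up to a constant multiple. We give no matching construction for Corollary 8.

## 8 CONCLUSION

The factor two in correlated sampling and the existence of deletion-optimal samplers both depend on countability. On the real line, a measurable sampler must reuse randomness across labels. Naming labels by adjacent gaps does so at the least possible cost, giving deletion factor $3/2$ and total variation factor three. Under GCH each further cardinal adds one to the total variation factor, and in ZFC finite factors end exactly at $\beth_\omega$.
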